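\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bh}{\widehat{\bm{\beta}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Minimax Optimality of the Spike-and-Slab Group Lasso in Generalized Linear Models with General Links\thanks{Keywords and phrases: generalized linear model, group sparsity, minimax rate, mutual information, posterior mode, reverse hypercontractivity, spike-and-slab group lasso}}
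\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider generalized linear models (GLMs) with $s_0$ active groups out of $G$, under the spike-and-slab group lasso prior. Bai obtained the rate $(s_0\log G/n)^{1/2}$ for the posterior and for some local posterior mode, assuming $s_0=o(\sqrt n/\log G)$ and a well-conditioned Fisher information. We determine the optimal rate without these assumptions. For Gaussian covariates, any exponential family, and any increasing link subject to a polynomial growth condition, the direction of the coefficient vector can be estimated with error $\varepsilon$ if and only if $nI(\varepsilon)\gtrsim s_0\log G$. Here $I(\varepsilon)$ is a conditional mutual information computed from a single observation. The \emph{global} maximum \emph{a posteriori} (MAP) estimator and the full posterior attain this limit, with constants that are uniform over the family, the link and the signal strength. The classical rate is a special case, and every $\ell_2$ rate $(s_0\log G/n)^{\gamma}$ with $1/2<\gamma<1$ also occurs. For fixed designs, we prove Bai's rate for the global mode, with no irrepresentability condition and no square-root restriction on $s_0$.
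\end{abstract}

\section{Introduction}\label{intro}

\subsection{Motivation}

A generalized linear model (GLM) describes a response through a one-parameter exponential family whose parameter is a monotone function of a linear predictor. Let
\[
f_\vartheta(y)=\exp\{y\vartheta-b(\vartheta)\},\qquad \vartheta\in\Theta,
\]
be probability densities with respect to a measure $\nu$ on $\R$, where $\Theta$ is an open interval and $b''>0$. The link is encoded by a known, strictly increasing, continuously differentiable map $\xi:\R\to\Theta$, and we write $f(y\mid\eta)=f_{\xi(\eta)}(y)$. We observe independent pairs $(\bx_i,y_i)$ with
\begin{equation}\label{model}
y_i\mid\bx_i\sim f(\cdot\mid\bx_i^\top\bb_0),\qquad \bx_i^\top\bb_0=\sum_{g=1}^G\bx_{ig}^\top\bb_{0g},\qquad i=1,\dots,n.
\end{equation}
The $g$th group has size $m_g$, the total dimension is $p=\sum_gm_g$, and at most $s_0\ge1$ of the vectors $\bb_{0g}$ are nonzero.

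Bai \cite{Bai} analyzed \eqref{model} under the spike-and-slab group lasso (SSGL) prior. Theorem 1 of that paper shows that there exists a local posterior mode within distance $O_p\{(s_0\log G/n)^{1/2}\}$ of $\bb_0$, and Theorem 3 gives the same rate for the posterior. Two questions remain. First, the SSGL posterior can have very many local modes, and an existence theorem does not say which one to report. Second, $(s_0\log G/n)^{1/2}$ is the minimax rate of a linear model with a fixed noise level. When the link is steep or the signal is strong, a GLM need not resemble such a model, and its minimax rate can be quite different. We identify that rate and show that the global mode and the posterior attain it.

\subsection{Related work and our contributions}

The spike-and-slab lasso is due to Ro\v{c}kov\'a and George \cite{RG}, who studied its global mode in linear regression. The grouped version was introduced in \cite{BMACB}. Posterior asymptotics for sparse GLMs with point-mass spikes are developed in \cite{Jiang,JG,TM,LCM,LL}. The $\ell_2$ statements in this literature rest on eigenvalues of an information matrix, and hence on a locally quadratic likelihood. Bounds for complexity-penalized likelihood \cite{AG} assume a variance function bounded above and below. Bounds for $\rho$-estimators \cite{BC,Chen} hold for all exponential families, but they concern the Hellinger loss and not the coefficients.

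For Gaussian covariates, the effect of the signal strength has been studied one model at a time. See \cite{HM,KG,CLM,CM} for logistic and probit regression, \cite{MM} for their sparse versions up to logarithmic factors, and \cite{LR} for Poisson regression. The estimator of \cite{PVY} handles general links, at a rate proportional to $n^{-1/2}$. The work closest in spirit to ours is that of Scarlett and Cevher \cite{SC}; see also \cite{AAS}. They use conditional mutual information to characterize \emph{support recovery} in general observation models, when the nonzero coefficients are fixed or have a known distribution. Bayes risks under a known product prior with $p\asymp n$ are computed in \cite{BKMMZ}. We know of no earlier determination, for any estimator, of the minimax estimation rate over all sparse vectors for a general family and link.

Our contributions are the following.
\begin{enumerate}
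\item For Gaussian covariates, we show that the direction of $\bb_0$ can be estimated with error $\varepsilon$ exactly when $nI(\varepsilon)\gtrsim s_0\log G$, and that the global SSGL mode achieves this (Theorems \ref{Th:1} and \ref{Th:2}). There is no logarithmic gap. The likelihood need not be concave or approximately quadratic, and the family, the link and the signal strength may change with $n$.
\item For fixed designs, we extend the rate in Theorem 1 of \cite{Bai} from some local mode to every global mode. The conditions $s_0=o(\sqrt n/\log G)$ and irrepresentability are removed (Theorem \ref{Th:3}). A condition of the latter type was conjectured in \cite{Bai} to be necessary.
\item We prove the same rates for the full posterior (Theorem \ref{Th:4}).
\end{enumerate}
Section \ref{method} specifies the prior. Sections \ref{MAP} and \ref{posterior} treat the mode and the posterior. The proofs are in the Appendix.

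\subsection{Notation and preliminaries}

Let $S(\bb)=\{g:\bb_g\ne\bm0\}$, $S_0=S(\bb_0)$, $\|\bb\|_{2,1}=\sum_g\|\bb_g\|_2$ and $m_{\max}=\max_gm_g$. We abbreviate
\[
K=s_0\log G,\qquad L=\frac{\log G}{m_{\max}}.
\]
Limits are taken as $n\to\infty$. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Expectation under \eqref{model} is $\E_0$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. The log-likelihood, the Fisher weight and the half-deviance are
\begin{gather*}
\ell_n(\bb)=\sum_{i=1}^n\log f(y_i\mid\bx_i^\top\bb),\qquad \omega(\eta)=b''(\xi(\eta))\,\xi'(\eta)^2,\\
\dev(y,\eta)=\sup_{\eta'\in\R}\log f(y\mid\eta')-\log f(y\mid\eta).
\end{gather*}
If $Y\sim f(\cdot\mid\eta)$, then
\begin{equation}\label{devtail}
P\{\dev(Y,\eta)>t\}\le2e^{-t},\qquad t>0.
\end{equation}
Indeed, for $\eta'>\eta$ the sets $\{y:f(y\mid\eta')>e^tf(y\mid\eta)\}$ are nested half-lines, each of probability at most $e^{-t}$ by Markov's inequality. The same is true for $\eta'<\eta$. In particular, $f(y\mid\cdot)$ is bounded for $\nu$-almost every $y$.

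\section{Prior specification and Bayesian estimation}\label{method}

\subsection{Spike-and-slab group lasso}

Let $\Psi(\bb_g\mid\lambda)=C_{m_g}\lambda^{m_g}e^{-\lambda\|\bb_g\|_2}$ be the multivariate Laplace density. Under it, $\|\bb_g\|_2$ has a gamma distribution with shape $m_g$ and rate $\lambda$. The SSGL prior $\Pi$ has density
\begin{equation}\label{SSGL}
\pi(\bb)=\prod_{g=1}^G\big\{(1-\theta)\Psi(\bb_g\mid\lambda_0)+\theta\Psi(\bb_g\mid\lambda_1)\big\}.
\end{equation}
As in \cite{Bai}, we always take $(1-\theta)/\theta\asymp G^{c}$ with $c>2$, and $\lambda_1\asymp1/n$. For the spike we use one of
\begin{enumerate}[label=(H\arabic*)]
\item $\lambda_0\asymp G^{c'/m_{\max}}$ (for the mode),
\item $\lambda_0\asymp G^{c'}$ (for the full posterior).
\end{enumerate}
Here $c'$ is any constant that is large enough in terms of the constants in (C1) and (C3) below. Neither choice involves $s_0$. Choice (H2) with $c=c'$ is the one in \cite{Bai}. If the group sizes are bounded, and in particular for the spike-and-slab lasso, that single prior serves both purposes.

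\subsection{Bayesian estimation}

The posterior density is $\pi(\bb\mid\bY)\propto e^{\ell_n(\bb)}\pi(\bb)$. We call a local maximizer $\bh$ of this density a \emph{dominant mode} if $\pi(\bh\mid\bY)\ge\pi(\bb_0\mid\bY)$. A global MAP estimator exists almost surely, since the likelihood is bounded and $\pi$ vanishes at infinity. Every global MAP estimator is a dominant mode.

Moving group $g$ from zero into the slab lowers the log prior by about
\[
A_g=\log\frac{1-\theta}{\theta}+m_g\log\frac{\lambda_0}{\lambda_1}.
\]
The purpose of (H1) is to keep $A_g$ of order $\log G$ when the groups grow. Under (H2) it is of order $m_g\log G$.

\section{Characterization of the MAP estimator}\label{MAP}

\subsection{Convergence rate of the MAP estimator}

The family, the link and $\bb_0$ may all depend on $n$. We work under the following assumptions.
\begin{enumerate}[label=(C\arabic*)]
\item $m_{\max}\log n=O(\log G)$, $s_0m_{\max}\le n$ and $s_0\le G$.
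\item $\|\bb_0\|_{2,1}=O(nK)$.
\item There is a function $\Lambda\ge1$ such that, for all $\eta$ and $\nu$-almost all $y$,
\begin{equation}\label{score}
|\partial_\eta\log f(y\mid\eta)|\le\Lambda(y)\{1+\dev(y,\eta)\},
\end{equation}
and $\max_i\E_0\Lambda(y_i)+\E_0\max_{i,g}\|\bx_{ig}\|_2\le e^{O(L)}$.
\item The $\bx_i$ are independent $\mathcal N_p(\bm0,\V)$, the eigenvalues of $\V$ are bounded away from zero and infinity, and $\bb_0\ne\bm0$.
\end{enumerate}
Assumption (C1) follows from (A1)--(A2) of \cite{Bai}. It gives $\log n=O(L)$, so anything polynomial in $n$ is at most $e^{O(L)}$. Assumption (C2) says that the slab is wide enough for the signal. It is much weaker than the condition $\|\bb_0\|_\infty=O(\log G)$ used for the posterior in \cite{Bai}.

Assumption (C3) restricts the scale of the model and not its shape. Inequality \eqref{score} holds with $\Lambda(y)=C(1+|y|)$ for the usual models. The absolute score is at most one in logistic regression, at most $y+r$ in log-link negative binomial regression with size $r$, and equal to $(2\dev)^{1/2}$ in Gaussian regression. In Poisson regression with mean $\mu$, the score is $y-\mu$, and comparison with the mean $\mu/2$ gives $\dev\ge\mu/2-y\log2$. For probit regression, use $\phi(\eta)/\Phi(\eta)\le1+\eta_-$ and $-\log\Phi(\eta)\ge\eta_-^2/2$. Moreover, (C3) is preserved when $\eta$ is replaced by $\tau(\eta)$, for \emph{any} increasing $C^1$ bijection $\tau$ of $\R$ with $\tau'\le e^{O(L)}$. Links that are nearly discontinuous, or nearly flat on long stretches, are therefore allowed. Under (C1) and (C4), the bound on the covariates in (C3) is automatic.

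Write $\|\bb\|_\V^2=\bb^\top\V\bb$, and let $B=\|\bb_0\|_\V$ be the signal strength. The direction and the length of $\bb_0$ can be of different difficulty to estimate, already in logistic regression \cite{CLM,CM}, so we separate them. The error in direction is
\[
\varrho(\bb,\bb_0)=\min_{a\in\R}\frac{\|a\bb-\bb_0\|_\V}{\|\bb_0\|_\V}.
\]
This is the sine of the angle between the two lines, and $\varrho(\bm0,\bb_0)=1$.

Let $Z,Z'$ be independent standard normal variables, let $Y\mid Z,Z'\sim f(\cdot\mid BZ)$, and put $W=(1-\varepsilon^2)^{1/2}Z+\varepsilon Z'$. Let $q(y\mid w)$ be the conditional density of $Y$ given $W=w$. Our central quantity is the conditional mutual information
\begin{equation}\label{Idef}
I(\varepsilon)=I(Y;Z\mid W)=\E\log\frac{f(Y\mid BZ)}{q(Y\mid W)},\qquad 0<\varepsilon\le1.
\end{equation}
It measures what one response reveals about a linear predictor that is already known with relative error $\varepsilon$. For the length we use the squared Hellinger distance
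\[
H(\delta)=\min_{\pm}\ \E\Big[1-\int\big\{f(y\mid BZ)\,f(y\mid(1\pm\delta)BZ)\big\}^{1/2}d\nu(y)\Big].
\]

\begin{theorem}[convergence rate of the global MAP estimator]\label{Th:1}
Assume (C1)--(C4) and (H1). There is a constant $C$ such that the following holds. If $0<\varepsilon\le1$ and
\begin{equation}\label{enough}
nI(\varepsilon)\ge Cs_0\log G,
\end{equation}
then, with probability at least $1-CL/\{nI(\varepsilon)\}-o(1)$, every dominant mode satisfies
\[
|S(\bh)|\le Cs_0\qquad\text{and}\qquad\varrho(\bh,\bb_0)<\varepsilon.
\]
If in addition $\varepsilon,\delta\le1/2$ and $nH(\delta)\ge Cs_0\log G$, then, with the same probability bound,
\[
\|\bh-\bb_0\|_\V\le B(\delta+2\varepsilon).
\]
The constant $C$ and the $o(1)$ term depend only on the constants in the assumptions and in the prior.
\end{theorem}
\begin{proof} Appendix \ref{App:A}. \end{proof}

Since $K=s_0m_{\max}L$, the probability tends to one if either $s_0m_{\max}\to\infty$ or $nI(\varepsilon)/K\to\infty$.

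\begin{remark}
A union bound must reject each of $e^{O(K)}$ alternatives with exponentially small failure probability, and sums of log-likelihood ratios need not concentrate so sharply around their means. We get around this by comparing all distant alternatives, whatever their length, with a single statistic that depends only on the pairs $(\bx_i^\top\bb_0,y_i)$. Weak concentration is then needed only once. Borell's reverse hypercontractive inequality shows that the mean of this statistic is at least $nI(\varepsilon)/2$ (Lemma \ref{L:bench}).
\end{remark}

\subsection{Minimax optimality}

Condition \eqref{enough} is necessary, even for an estimator that knows $s_0$, $B$ and $\V$. Let
\[
\mathcal B(s_0,B)=\{\bb:|S(\bb)|\le s_0,\ \|\bb\|_\V=B\}.
\]

\begin{theorem}[minimax lower bound]\label{Th:2}
Assume (C4) and $2\le s_0\le G^{1-\alpha}$ for a constant $\alpha>0$. There is $c_0>0$, depending only on $\alpha$ and the eigenvalue bounds, such that the following holds for large $G$ and for every family, link and $B>0$. If $0<\varepsilon\le c_0$ and $nI(\varepsilon)\le c_0s_0\log G$, then
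\[
\inf_{\widetilde\bb}\ \sup_{\bb_0\in\mathcal B(s_0,B)}P_{\bb_0}\big\{\varrho(\widetilde\bb,\bb_0)>\varepsilon\big\}\ge\frac12,
\]
where the infimum is over all estimators. The same bound holds for the event $\|\widetilde\bb-\bb_0\|_\V>B\varepsilon$.
\end{theorem}
\begin{proof} Appendix \ref{App:A}. \end{proof}

Thus, in the range of our assumptions, the sample size needed for accuracy $\varepsilon$ is of order $s_0\log G/I(\varepsilon)$. In Gaussian linear regression with unit variance, for example, $I(\varepsilon)=\frac12\log(1+B^2\varepsilon^2)$. In general, the Fisher information gives only an upper bound on $I$.

\begin{proposition}\label{Prop:1}
For every family, link and $B>0$, the function $I(\varepsilon)$ is nondecreasing and $I(\varepsilon)/\varepsilon^2$ is nonincreasing. Moreover,
\[
\varepsilon^2I(Y;Z)\le I(\varepsilon)\le\tfrac12\varepsilon^2B^2\,\E\omega(BZ).
\]
\end{proposition}
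\begin{proof} Appendix \ref{App:A}. \end{proof}

The next result recovers the rate of \cite{Bai} over the whole range $s_0\log G=o(n)$, and shows that its exponent is one of a continuum. For $0<a<1$, let $F_a$ be the distribution function of a probability measure on $[1,2]$ that gives mass of order $h^a$ to every interval of length $h\le1$ centered in its support. The self-similar Cantor measure of dimension $a$ is an example.

\begin{corollary}[minimax $\ell_2$ rates]\label{Cor:1}
Assume (C1), (C4), (H1), $2\le s_0\le G^{1-\alpha}$ and $s_0\log G=o(n)$. In each case below, every dominant mode satisfies $\|\bh-\bb_0\|_2=O_p(\epsilon_n)$ uniformly over $\mathcal B(s_0,B)$, and no estimator has a faster uniform rate.
\begin{enumerate}[label=(\roman*)]
\item The family, the link and $B$ are fixed, (C3) holds, $\xi'>0$ and $\E\omega(BZ)<\infty$. Here $\epsilon_n=(s_0\log G/n)^{1/2}$.
\item The response is binary, $B=1$, and the success probability is $\frac14+\frac12\E F_a(\eta+n^{-2}Z')$. Here $\epsilon_n=(s_0\log G/n)^{1/(1+a)}$.
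\end{enumerate}
\end{corollary}
\begin{proof} Appendix \ref{App:A}. \end{proof}

\begin{remark}
The matching bounds for a general link concern the direction. The bound on the full $\ell_2$ error is optimal whenever one can take $\delta\lesssim\varepsilon$, as in Corollary \ref{Cor:1}. We do not claim that it is optimal otherwise. Nor do we claim that a particular algorithm finds a dominant mode.
\end{remark}

\subsection{Fixed designs and comparison with the local theory}

We now take the design to be fixed, as in \cite{Bai}. Define
\[
\mathcal D(M)=\{\bD:|S(\bD)|\le Ms_0,\ \|\bD\|_2\le M(K/n)^{1/2}\},\qquad
\underline\omega(\eta)=\inf_{|u-\eta|\le1}b''(\xi(u))\inf_{|u-\eta|\le1}\xi'(u)^2.
\]
We replace (C4) by \emph{either} of the following conditions. Each is required for some constant $\kappa>0$ and every fixed $M$.
\begin{enumerate}[label=(D\arabic*)]
\item $\ell_n$ is concave and twice continuously differentiable, and with probability tending to one,
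\begin{equation}\label{hess}
-\bD^\top\nabla^2\ell_n(\bb_0+t\bD)\bD\ge\kappa n\|\bD\|_2^2\qquad\text{for all }t\in[0,1],\ \bD\in\mathcal D(M).
\end{equation}
\item For large $n$, $\sum_i\underline\omega(\bx_i^\top\bb_0)\min\{(\bx_i^\top\bD)^2,1\}\ge\kappa n\|\bD\|_2^2$ for all $\bD\in\mathcal D(M)$.
\end{enumerate}
Both are lower bounds of sparse eigenvalue type. Condition (D2) does not require concavity.

\begin{theorem}[convergence rate for fixed designs]\label{Th:3}
Assume (C1)--(C3) and (H1). For some constant $C$, the following statements hold with probability tending to one.
\begin{enumerate}[label=(\alph*)]
\item Under (D1) or (D2), every dominant mode satisfies $|S(\bh)|\le Cs_0$ and
\begin{equation}\label{fixedrate}
\|\bh-\bb_0\|_2\le C\sqrt{\frac{s_0\log G}{n}}.
\end{equation}
\item Suppose only that $\ell_n$ is twice continuously differentiable and that, with probability tending to one, \eqref{hess} holds for those $\bD$ with $S(\bD)\subset S_0$. Then some dominant mode satisfies $S(\bh)\subset S_0$ and \eqref{fixedrate}.
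\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{App:A}. \end{proof}

Part (b) is the direct counterpart of Theorem 1 of \cite{Bai}, except that we do not assert that the mode is strict. It keeps the lower bound on the observed information of the true model. The upper eigenvalue bound, the irrepresentability condition (A3)(iii), the moment condition (A4) and the restriction $s_0=o(\sqrt n/\log G)$ are replaced by the scale conditions (C2)--(C3). In particular, nothing is assumed about correlations between active and inactive groups, so the conjectured need for irrepresentability does not arise. Part (a) needs curvature in all sparse directions, and in return it applies to an estimator defined without knowledge of $S_0$.

\section{Characterization of the full posterior}\label{posterior}

The proofs of Theorems \ref{Th:1} and \ref{Th:3}(a) apply to every nearly sparse vector whose log-likelihood is not much smaller than that of $\bb_0$. The posterior concentrates on such vectors, so it obeys the same bounds.

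\begin{theorem}[posterior contraction rate]\label{Th:4}
Assume (C1)--(C3) and (H2). There is a constant $C$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under (C4), if $nI(\varepsilon)\ge Cs_0\log G$, then
\[
\E_0\Pi\big(\bb:\varrho(\bb,\bb_0)\ge\varepsilon\mid\bY\big)\le\frac{CL}{nI(\varepsilon)}+o(1).
\]
If also $\varepsilon,\delta\le1/2$ and $nH(\delta)\ge Cs_0\log G$, the same bound holds for the set $\{\|\bb-\bb_0\|_\V>B(\delta+2\varepsilon)\}$.
\item For a fixed design satisfying (D1) or (D2),
\[
\E_0\Pi\Big(\bb:\|\bb-\bb_0\|_2>C\sqrt{s_0\log G/n}\ \Big|\ \bY\Big)\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof} Appendix \ref{App:B}. \end{proof}

By Theorem \ref{Th:2}, the sample size in part (a) is optimal up to a constant. The prior of \cite{Bai}, with a large enough exponent, therefore adapts to all the rates in Corollary \ref{Cor:1}.

\appendix

\section{Proofs for Section \ref{MAP}}\label{App:A}

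\subsection{Preliminary lemmas}

For $\vartheta\le\vartheta'$, the Bhattacharyya distance is
\begin{equation}\label{tent}
d(\vartheta,\vartheta')=-\log\int\sqrt{f_\vartheta f_{\vartheta'}}\,d\nu
=\frac12\int_\vartheta^{\vartheta'}\min(u-\vartheta,\vartheta'-u)\,b''(u)\,du,
\end{equation}
and we extend it symmetrically. The last formula shows that $d$ increases with the interval $[\vartheta,\vartheta']$ and is superadditive over adjacent intervals. Put $\vartheta_{0i}=\xi(\bx_i^\top\bb_0)$ and $D(\bb)=\sum_id(\vartheta_{0i},\xi(\bx_i^\top\bb))$. Then $D$ is nondecreasing along rays from $\bb_0$.

The first lemma combines the square-root likelihood argument of Barron and Cover \cite{BarC} with a bound on a local Shtarkov integral. See \cite{GM} for the use of such integrals in risk bounds, and \cite{CPZ} for logistic likelihood ratios under arbitrary designs. The combinatorial use of a monotone link follows \cite{BC}.

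\begin{lemma}[uniform likelihood bound]\label{L:unif}
For every design, $n\ge6$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\ell_n(\bb)-\ell_n(\bb_0)+D(\bb)\le\sum_{g\in S(\bb)}(2\log G+10m_g\log n)+2t+10\qquad\text{for all }\bb\in\R^p.
\]
\end{lemma}

\begin{proof}
We condition on the design. If $\vartheta=(1-u)\vartheta_1+u\vartheta_2$ with $u\in[0,1]$, then $f_\vartheta=f_{\vartheta_1}^{1-u}f_{\vartheta_2}^ue^{\psi(u)}$. Here $\psi$ is concave, $\psi(0)=\psi(1)=0$ and $\psi(1/2)=d:=d(\vartheta_1,\vartheta_2)$, so $\psi\le2d$. The total variation distance between $f_{\vartheta_1}$ and $f_{\vartheta_2}$ is at most $(1-e^{-2d})^{1/2}\le\sqrt{2d}$. Hence every interval $J$ of $d$-diameter at most $1/(2n^2)$ satisfies
\begin{equation}\label{envelope}
\int\sup_{\vartheta\in J}f_\vartheta\,d\nu\le e^{1/n^2}(1+1/n)\le e^{2/n}.
\end{equation}
For noncompact $J$ this follows by monotone convergence.

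Let $\bar\vartheta_i(\bb)=\{\vartheta_{0i}+\xi(\bx_i^\top\bb)\}/2$. Direct calculation gives
\begin{equation}\label{midpoint}
\exp\big[\tfrac12\{\ell_n(\bb)-\ell_n(\bb_0)\}+D(\bb)\big]\prod_if_{\vartheta_{0i}}(y_i)=\prod_if_{\bar\vartheta_i(\bb)}(y_i).
\end{equation}
Fix a set $S$ of groups and an integer $j\ge1$. Let $k\le\min(n,\sum_{g\in S}m_g)$ be the rank of the corresponding design matrix. If $D(\bb)<j$, then $\bar\vartheta_i(\bb)$ lies in $\{\vartheta:d(\vartheta_{0i},\vartheta)<j\}$. Cut this set by stepping away from $\vartheta_{0i}$ in both directions, with steps of $d$-length $1/(2n^2)$. By superadditivity there are at most $4n^2j-1$ cut points.

Because $\xi$ is monotone, the side of a cut point on which $\bar\vartheta_i(\bb)$ falls is determined by an affine half-space in $\bb$. By Sauer's lemma, $N$ half-spaces in dimension $k$ produce at most $(N+1)^k$ membership patterns. The set $\{\bb:S(\bb)\subset S,\ D(\bb)<j\}$ thus splits into at most $(4n^3j)^k$ cells, on each of which every $\bar\vartheta_i$ stays in one interval. By \eqref{envelope}, the supremum of \eqref{midpoint} over a cell has integral at most $e^2$. Summing over the shells $j-1\le D<j$ and using $j^k\le(4k/e)^ke^{j/4}$, we get
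\[
\E_0\sup_{S(\bb)\subset S}e^{\{\ell_n(\bb)-\ell_n(\bb_0)+D(\bb)\}/2}\le\sum_{j\ge1}e^{2-(j-1)/2}(4n^3j)^k\le e^4(6n^4)^k\le e^4n^{5k}.
\]
Multiply by $\prod_{g\in S}(Gn^{5m_g})^{-1}$ and sum over $S$. The total is at most $e^4(1+1/G)^G\le e^5$, and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[gradient bound]\label{L:grad}
Under (C1) and (C3), there is a deterministic $\Gamma$ with $n\le\Gamma\le e^{O(L)}$ such that, with probability tending to one:
\begin{enumerate}[label=(\alph*)]
\item $\max_g\|\nabla_g\ell_n(\bb)\|_2\le\Gamma$ whenever $\ell_n(\bb)\ge\ell_n(\bb_0)-nK$;
\item $\ell_n(\bb')\ge\ell_n(\bb)-4$ whenever $\ell_n(\bb)\ge\ell_n(\bb_0)-nK+4$ and $\|\bb'-\bb\|_{2,1}\le4/\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bb$ as in (a), $\sum_i\dev(y_i,\bx_i^\top\bb)\le\sum_i\dev(y_i,\bx_i^\top\bb_0)+nK$. By \eqref{score},
\[
\|\nabla_g\ell_n(\bb)\|_2\le\max_{i,g'}\|\bx_{ig'}\|_2\ \sum_i\Lambda(y_i)\ \Big\{n+nK+\sum_i\dev(y_i,\bx_i^\top\bb_0)\Big\}.
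\]
Each of the three factors has mean at most $e^{O(L)}$, by (C3), \eqref{devtail} and $K\le nL$. Each exceeds $n$ times its mean with probability at most $1/n$. This proves (a). If (b) failed, $\ell_n$ would first reach $\ell_n(\bb)-4$ strictly before the end of the segment from $\bb$ to $\bb'$. Up to that point (a) applies and limits the decrease to less than $4$, a contradiction.
\end{proof}

For a constant $M$, let $\mathcal S(M)$ be the set of $\bb$ for which some $S$ satisfies
\[
|S|\le Ms_0,\qquad\sum_{g\in S}\|\bb_g\|_2\le MnK,\qquad\sum_{g\notin S}\|\bb_g\|_2\le1/\Gamma.
\]
Define the random set
\[
\mathcal L(M)=\{\bb\in\mathcal S(M):\ell_n(\bb)\ge\ell_n(\bb_0)-MK\}.
\]
By a volume argument, $\mathcal S(M)$ is covered by
\[
(G+1)^{Ms_0}(1+2MnK\Gamma)^{Ms_0m_{\max}}=e^{O(K)}
\]
balls of radius $2/\Gamma$ in $\|\cdot\|_{2,1}$. Hence every $\mathcal A\subset\mathcal S(M)$ has a $4/\Gamma$-net $\mathcal N(\mathcal A)\subset\mathcal A$ with $e^{O(K)}$ points. On the event of Lemma \ref{L:grad}, for large $n$,
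\begin{equation}\label{net}
\mathcal A\cap\mathcal L(M)\ne\emptyset\quad\Longrightarrow\quad\max_{\bb\in\mathcal N(\mathcal A)}\ell_n(\bb)\ge\ell_n(\bb_0)-MK-4.
\end{equation}

\begin{lemma}[location of the dominant modes]\label{L:mode}
Assume (C1)--(C3) and (H1). For some constant $M$, with probability tending to one, every dominant mode lies in $\mathcal L(M)$ and has at most $Ms_0$ nonzero groups.
\end{lemma}

\begin{proof}
Since $c'$ is large, $\lambda_0\ge3\Gamma$ and $\lambda_0/\lambda_1\ge n^{10}$. By (C1),
\begin{equation}\label{Ag}
c\log G+10m_g\log n-O(1)\le A_g\le O(\log G).
\end{equation}
We have $\log\pi(\bm0)-\log\pi(\bb)=\sum_g\pen_g(\|\bb_g\|_2)$, where
\[
\pen_g(u)=\log(1+e^{-A_g})+A_g+\lambda_1u+\log p_g(u),\qquad p_g(u)=\frac1{1+e^{A_g-(\lambda_0-\lambda_1)u}}.
\]
Thus $0\le\pen_g(u)\le A_g+1+\lambda_1u$ and $\pen_g'=\lambda_1p_g+\lambda_0(1-p_g)$. By (C2), the total penalty at $\bb_0$ is $O(K)$. A dominant mode therefore satisfies
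\begin{equation}\label{basic}
\ell_n(\bh)-\ell_n(\bb_0)\ge\sum_g\pen_g(\|\bh_g\|_2)-O(K)\ge-O(K),
\end{equation}
and Lemma \ref{L:grad}(a) applies at $\bh$. For $g\in S(\bh)$, stationarity gives
\[
\pen_g'(\|\bh_g\|_2)=\|\nabla_g\ell_n(\bh)\|_2\le\lambda_0/2.
\]
It follows that $p_g(\|\bh_g\|_2)\ge1/2$, and so $\pen_g(\|\bh_g\|_2)\ge A_g-1+\lambda_1\|\bh_g\|_2$. Combining this with \eqref{Ag}, \eqref{basic} and Lemma \ref{L:unif} with $t=K$ yields
\[
\{(c-2)\log G-O(1)\}\,|S(\bh)|+\lambda_1\|\bh\|_{2,1}\le O(K).
\]
Together with \eqref{basic}, this proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{Prop:1}}

For $0\le r\le1$, let $T_rF(z)=\E F(rz+(1-r^2)^{1/2}Z')$ be the Ornstein--Uhlenbeck operator. Put $F_y(z)=f(y\mid Bz)$, so that $q(y\mid w)=T_rF_y(w)$ with $r=(1-\varepsilon^2)^{1/2}$. For almost every $y$, $F_y$ is positive, continuous and bounded. Let $F_{y,u}=T_{\sqrt u}F_y$ and $h_y(u)=\E[F_{y,u}(Z)\log F_{y,u}(Z)]$. Then
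\[
I(\varepsilon)=\int\{h_y(1)-h_y(1-\varepsilon^2)\}\,d\nu(y).
\]
We use the standard semigroup calculation \cite[Chapter 5]{BGL}. The function $h_y$ is continuous on $[0,1]$, and de Bruijn's identity gives
\[
h_y'(u)=\frac1{2u}\,\E\frac{F_{y,u}'(Z)^2}{F_{y,u}(Z)},\qquad0<u<1.
\]
Since $(T_rF)'=rT_rF'$ and $(T_rF')^2\le T_rF\cdot T_r(F'^2/F)$, the derivative $h_y'$ is nondecreasing. It is also nonnegative. Hence $h_y(1)-h_y(1-\varepsilon^2)$ is a nondecreasing concave function of $\varepsilon^2$ that vanishes at zero. This gives both monotonicity claims, and the lower bound follows from $I(1)=I(Y;Z)$.

Given $W$, the variable $Z$ is normal with variance $\varepsilon^2$. The Gaussian logarithmic Sobolev inequality therefore gives $h_y(1)-h_y(1-\varepsilon^2)\le\frac12\varepsilon^2\E[F_y'(Z)^2/F_y(Z)]$. Integration over $y$ proves the upper bound. \qed

\subsection{Proof of Theorem \ref{Th:1}}

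We need the following case of Borell's reverse hypercontractive inequality \cite{Borell}, which corresponds to the exponents $1/2$ and $0$. If $(U,W)$ is jointly normal with squared correlation at most $1/2$, and $F$ is positive and bounded, then
\begin{equation}\label{borell}
2\log\E F(W)^{1/2}\le\E\log\E[F(W)\mid U].
\end{equation}
Reverse hypercontractivity was applied to coding \emph{converses} by Liu, van Handel and Verd\'u \cite{LHV}. Here it serves the upper bound. The comparison of competing likelihoods with one reference goes back to Shannon's random coding bound \cite{Shannon}.

\begin{lemma}[a common reference for all distant alternatives]\label{L:bench}
Assume (C1)--(C4). Let $0<\varepsilon\le1$, $r=(1-\varepsilon^2)^{1/2}$ and $z_i=\bx_i^\top\bb_0/B$. Define
\[
Q(z,y)=\big\{T_r\big[(T_rF_y)^{1/2}\big](z)\big\}^2,\qquad J_i=\log\frac{f(y_i\mid Bz_i)}{Q(z_i,y_i)}.
\]
\begin{enumerate}[label=(\alph*)]
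\item For every $\bb\in\R^p$ with $\varrho(\bb,\bb_0)\ge\varepsilon$,
\[
\E_0\exp\Big[\frac13\Big\{\ell_n(\bb)-\ell_n(\bb_0)+\sum_iJ_i\Big\}\Big]\le1.
\]
\item If $nI(\varepsilon)\ge4$, then $P\{\sum_iJ_i<nI(\varepsilon)/8\}\lesssim L/\{nI(\varepsilon)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The observations are i.i.d., so we work with one of them and denote its variables by $\bx,Z,Y,J$.

\emph{Step 1 (proof of (a)).} Write $\bx^\top\bb=\widetilde B\widetilde Z$, where $(Z,\widetilde Z)$ is a standard normal pair whose correlation has absolute value at most $r$. If $\bb=\bm0$, take $\widetilde B=0$ and an independent $\widetilde Z$. The law of $(Y,Z,\widetilde Z)$ can then be realized by a Markov chain
\[
Y-Z-W-\widetilde Z,
\]
in which $(Z,W,\widetilde Z)$ is jointly normal with unit variances and $\mathrm{corr}(Z,W)=r$. The conditional density of $Y$ given $(W,\widetilde Z)$ is $q(\cdot\mid W)$. Also, $\E[q(Y\mid W)^{1/2}\mid Z,Y]=Q(Z,Y)^{1/2}$. Therefore
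\[
\E\frac{f(Y\mid\widetilde B\widetilde Z)}{q(Y\mid W)}=1,\qquad\E\Big\{\frac{q(Y\mid W)}{Q(Z,Y)}\Big\}^{1/2}=1.
\]
H\"older's inequality with exponents $3$ and $3/2$ gives $\E\{f(Y\mid\widetilde B\widetilde Z)/Q(Z,Y)\}^{1/3}\le1$. Taking the product over observations proves (a).

\emph{Step 2 (the mean of $J$).} Insert a standard normal variable $U$ to form a Markov chain $Y-Z-U-W$, with $(Z,U,W)$ jointly normal and $\mathrm{corr}(Z,U)=\mathrm{corr}(U,W)=\sqrt r$. Conditionally on $(Z,Y)$, the pair $(U,W)$ is normal with squared correlation
\[
\frac{r(1-r)}{1-r^2}=\frac r{1+r}\le\frac12.
\]
Let $\widetilde q(y\mid u)=T_{\sqrt r}T_rF_y(u)$, which is a probability density in $y$ for each $u$. Applying \eqref{borell} conditionally, with $F=q(Y\mid\cdot)$, gives
\[
\log Q(Z,Y)\le\E[\log\widetilde q(Y\mid U)\mid Z,Y].
\]
Among all conditional densities of $Y$ given $U$, the true one minimizes the expected logarithmic loss. Since $\varepsilon^2/2\le1-r\le\varepsilon^2$, Proposition \ref{Prop:1} yields
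\begin{equation}\label{meanJ}
\E J\ge\E\log\frac{f(Y\mid BZ)}{\widetilde q(Y\mid U)}\ge I(Y;Z\mid U)=I(\sqrt{1-r})\ge\tfrac12I(\varepsilon).
\end{equation}

\emph{Step 3 (the tails of $J$).} By Jensen's inequality,
\[
\{T_{r^2}[F_y^{1/2}](z)\}^2\le Q(z,y)\le T_{r^2}F_y(z).
\]
The upper bound gives $\E e^{-J}\le1$. To use the lower bound, put $h=\{(1+B)\Lambda(y)\}^{-1}\le1$. By \eqref{score}, $\log\{1+\dev(y,\cdot)\}$ is $\Lambda(y)$-Lipschitz. Hence
\[
F_y(z')\ge F_y(z)e^{-2\{1+\dev(y,Bz)\}}\qquad\text{for }|z'-z|\le h.
\]
The law $\mathcal N(r^2z,1-r^4)$ has variance at most one, and $z$ is at most $|z|$ standard deviations from its mean. It thus gives mass at least $2h\phi(|z|+1)$ to $[z-h,z+h]$. It follows that
\[
J\le3+2\dev(Y,BZ)+2\log\{(1+B)\Lambda(Y)\}+(|Z|+1)^2.
\]
By (C2) and (C4), $\log(1+B)=O(L)$. H\"older's inequality with three equal exponents, \eqref{devtail} and (C3) now give $\E e^{J/12}\le e^{O(L)}$. We can therefore choose $R=O(L)$, $R\ge1$, such that $\E(J-R)_+\le1/n$ and $e^{-R}\le1/n$.

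\emph{Step 4 (proof of (b)).} Let $\bar J=\min(J,R)$ and $\mu=\E\bar J$. By \eqref{meanJ}, $\mu\ge I(\varepsilon)/4\ge1/n$. We have $x^2\le(2+R)(e^{-x}-1+x)$ for all $x\le R$, and $\E e^{-\bar J}\le1+e^{-R}$. Thus
\[
\E\bar J^2\le(2+R)(\mu+1/n)\le2(2+R)\mu.
\]
By Chebyshev's inequality, $\sum_i\bar J_i<n\mu/2$ has probability at most $8(2+R)/(n\mu)\lesssim L/\{nI(\varepsilon)\}$.
\end{proof}

\paragraph{Proof of Theorem \ref{Th:1}.}
By Lemma \ref{L:mode}, it suffices to prove the two error bounds simultaneously for all $\bb\in\mathcal L(M)$, where $M$ is an arbitrary constant.

\emph{Step 1 (direction).} Let $\mathcal A=\{\bb\in\mathcal S(M):\varrho(\bb,\bb_0)\ge\varepsilon\}$. Its net is deterministic and has at most $e^{C_1K}$ points, for a constant $C_1$. By Lemma \ref{L:bench}(a) and a union bound, with probability at least $1-e^{-K}$,
\[
\max_{\bb\in\mathcal N(\mathcal A)}\ell_n(\bb)-\ell_n(\bb_0)\le3(C_1+1)K-\sum_iJ_i.
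\]
Outside the event in Lemma \ref{L:bench}(b), the right side is at most $3(C_1+1)K-nI(\varepsilon)/8$. This is less than $-MK-4$ if the constant in \eqref{enough} is large. By \eqref{net}, $\mathcal A\cap\mathcal L(M)$ is empty.

\emph{Step 2 (length).} Write $\bb=a\bb_0+\bb^\perp$, where $a=a(\bb)$ and $\bb_0^\top\V\bb^\perp=0$. Let $\mathcal A'=\{\bb\in\mathcal S(M):|a-1|\ge\delta\}$. The variable $\bx^\top\bb^\perp$ is symmetric and independent of $Z$. So for $\bb\in\mathcal A'$, with conditional probability at least $1/2$ given $Z$, the point $(1\pm\delta)BZ$ lies between $BZ$ and $\bx^\top\bb$. The sign here is that of $a-1$. By the monotonicity of $d$,
\[
\E_0e^{\{\ell_n(\bb)-\ell_n(\bb_0)\}/2}=\big\{\E e^{-d(\xi(BZ),\xi(\bx^\top\bb))}\big\}^n\le\{1-H(\delta)/2\}^n.
\]
Markov's inequality, a union bound and \eqref{net} show that $\mathcal A'$ meets $\mathcal L(M)$ with probability at most $\exp\{O(K)-nH(\delta)/2\}+o(1)$. This tends to zero when $C$ is large.

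Finally, if $|a-1|<\delta\le1/2$ and $\varrho(\bb,\bb_0)<\varepsilon\le1/2$, then $\|\bb^\perp\|_\V\le aB\varepsilon(1-\varepsilon^2)^{-1/2}\le2B\varepsilon$. Hence $\|\bb-\bb_0\|_\V\le B(\delta+2\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{Th:2}}

We apply Fano's inequality with a reference law under which the response depends only on the center of the packing. Let $k=s_0-1$, and form $k$ disjoint blocks of $N=\lfloor(G-1)/k\rfloor$ groups from groups $2,\dots,G$. Consider the $N^k$ unit vectors that equal $k^{-1/2}$ at the first coordinate of one group in each block and vanish elsewhere. Each has inner product larger than $1/2$ with at most $2^kN^{k/2}$ of them. Greedy selection gives a subset $\mathcal V$ with pairwise inner products in $[0,1/2]$ and
\[
\log|\mathcal V|\ge(k/2)\log(N/4)\gtrsim K.
\]
Let $\bu$ be supported on group 1 with $\|\bu\|_\V=1$. For $0<t\le1$ and $\bv\in\mathcal V$, put
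\[
\bb_\bv=B\Big\{\sqrt{1-t^2}\,\bu+t\,\frac{\bv-(\bv^\top\V\bu)\bu}{\|\bv-(\bv^\top\V\bu)\bu\|_\V}\Big\}\in\mathcal B(s_0,B).
\]
Outside group 1, $\bb_\bv$ is a multiple of $\bv$ with coefficient at least $Bt/\|\bv\|_\V\gtrsim Bt$. The Euclidean distance from $\bv$ to the line through any other $\bv'\in\mathcal V$ is at least $\sqrt3/2$. Hence $\varrho(\bb_{\bv'},\bb_\bv)\ge c_1t$ for a constant $c_1\in(0,1]$. Take $t=3\varepsilon/c_1$, which is at most one if $c_0\le c_1/3$. Since $\varrho$ is a metric on lines, the sets $\{\bb:\varrho(\bb,\bb_\bv)\le\varepsilon\}$ are disjoint.

Let $P_*$ be the law under which $\bx\sim\mathcal N_p(\bm0,\V)$ and $y$ has conditional density $T_{\sqrt{1-t^2}}F_y(\bx^\top\bu)$. For every $\bv$, the pair $(\bx^\top\bb_\bv/B,\bx^\top\bu)$ is standard normal with correlation $\sqrt{1-t^2}$. By \eqref{Idef} and Proposition \ref{Prop:1}, for a single observation,
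\[
\mathrm{KL}(P_{\bb_\bv}\,\|\,P_*)=I(t)\le9I(\varepsilon)/c_1^2.
\]
By Fano's inequality, any rule for identifying $\bv$ has average error probability at least
\[
1-\frac{9nI(\varepsilon)/c_1^2+\log2}{\log|\mathcal V|}.
\]
This is at least $1/2$ for small $c_0$ and large $G$. The last assertion follows from $\varrho(\widetilde\bb,\bb_0)\le\|\widetilde\bb-\bb_0\|_\V/B$. \qed

\subsection{Proof of Corollary \ref{Cor:1}}

In case (i), $I(Y;Z)>0$, so Proposition \ref{Prop:1} gives $I(\varepsilon)\asymp\varepsilon^2$. Restricting to $Z\in[1,2]$ and using \eqref{tent} gives $H(\delta)\gtrsim\delta^2$.

In case (ii), \eqref{score} holds with $\Lambda=O(n^2)$, so (C3) is satisfied. We claim that
\begin{equation}\label{cantor}
I(\varepsilon)\asymp\varepsilon^{1+a},\qquad H(\delta)\gtrsim\delta^{1+a}\qquad\text{for }\varepsilon,\delta\in[1/n,1/2].
\end{equation}
Write $\widetilde F(\eta)=\E F_a(\eta+n^{-2}Z')$. For success probabilities in $[1/4,3/4]$, the Kullback--Leibler divergence and the squared Hellinger distance are both of the order of the squared difference. Hence
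\[
I(\varepsilon)\asymp\E\{\widetilde F(Z)-\widetilde F(\widetilde Z)\}^2,\qquad H(\delta)\asymp\min_\pm\E\{\widetilde F(Z)-\widetilde F((1\pm\delta)Z)\}^2,
\]
where $\widetilde Z$ is a conditionally independent copy of $Z$ given $W$. The defining property of $F_a$ gives
\[
\int\{F_a(x+h)-F_a(x)\}^2dx=\iint(h-|u-u'|)_+\,dF_a(u)\,dF_a(u')\lesssim h^{1+a}
\]
for all $h>0$, with a matching lower bound for $h\le1$. In particular $\int(\widetilde F-F_a)^2\lesssim n^{-2(1+a)}$. This is negligible in \eqref{cantor}, so we may replace $\widetilde F$ by $F_a$.

Now $Z-\widetilde Z\sim\mathcal N(0,2\varepsilon^2)$ is independent of $(Z+\widetilde Z)/2$. The density of the latter is bounded above, and bounded below on $[0,3]$. Conditioning on $Z-\widetilde Z$ proves the claim for $I$. If $u,u'\in[1,2]$ and $|u-u'|\le\delta/4$, then both points lie between $Z$ and $(1\pm\delta)Z$ with probability $\gtrsim\delta$. Such pairs have mass $\gtrsim\delta^a$ under $dF_a\otimes dF_a$, which proves the claim for $H$.

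In both cases (C2) holds because $B$ is fixed. Apply Theorem \ref{Th:1} with $\varepsilon=\delta$ equal to a large multiple of $\epsilon_n$, and Theorem \ref{Th:2} with a small multiple. \qed

\subsection{Proof of Theorem \ref{Th:3}}

We work on the events of Lemmas \ref{L:unif} (with $t=K$) and \ref{L:grad}. Put $R=M'(K/n)^{1/2}$, where $M'\ge M+1$ is a large constant. The $O(K)$ terms below do not depend on $M'$.

\emph{Part (a).} By Lemma \ref{L:mode}, it suffices to bound the error over $\mathcal L(M)$. Let $\bb\in\mathcal L(M)$, and obtain $\bb'$ by setting to zero the groups outside the set $S$ in the definition of $\mathcal S(M)$. Then $\|\bb-\bb'\|_2\le1/n$ and $\ell_n(\bb')\ge\ell_n(\bb_0)-MK-4$. Suppose that $\|\bb'-\bb_0\|_2\ge R$, and let $\bb_0+\bD$ be the point of the segment $[\bb_0,\bb']$ with $\|\bD\|_2=R$. Note that $|S(\bD)|\le(M+1)s_0$.

By \eqref{tent}, $d(\xi(\eta),\xi(\eta+u))\ge\underline\omega(\eta)\min(u^2,1)/8$. Under (D2), Lemma \ref{L:unif} therefore gives
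\[
\kappa M'^2K/8\le D(\bb_0+\bD)\le D(\bb')=O(K),
\]
which is false for large $M'$. Under (D1), we use \eqref{hess} and then Lemma \ref{L:unif} at the midpoint:
\begin{equation}\label{sphere}
\ell_n(\bb_0+\bD)-\ell_n(\bb_0)\le2\{\ell_n(\bb_0+\bD/2)-\ell_n(\bb_0)\}-\frac{\kappa nR^2}4\le O(K)-\frac{\kappa M'^2K}4.
\end{equation}
By concavity the left side is at least $-MK-4$, which is again false for large $M'$. Hence $\|\bb-\bb_0\|_2\le R+1/n$.

\emph{Part (b).} Maximize the posterior density over $\{\bb:S(\bb)\subset S_0,\ \|\bb-\bb_0\|_2\le R\}$. Inequality \eqref{sphere} holds on the boundary sphere, the penalty is nonnegative, and its value at $\bb_0$ is $O(K)$. For large $M'$, a maximizer $\bh$ is therefore interior and satisfies \eqref{basic}. By Lemma \ref{L:grad}(a), all group gradients are at most $\Gamma$ in a neighborhood of $\bh$. On the other hand, $\pen_g'(0+)\ge\lambda_0/2>\Gamma$. So for $\bb$ close to $\bh$, setting the groups outside $S_0$ to zero does not decrease the posterior density. Thus $\bh$ is a local maximizer on $\R^p$, and it is dominant by construction. \qed

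\section{Proofs for Section \ref{posterior}}\label{App:B}

\paragraph{Proof of Theorem \ref{Th:4}.}
The error bounds in the proofs of Theorems \ref{Th:1} and \ref{Th:3}(a) were established on all of $\mathcal L(M)$, without reference to the prior. It is therefore enough to show that $\E_0\Pi(\mathcal L(M)^c\mid\bY)\to0$ for some constant $M$. We use the prior mass argument of \cite{GGV}.

Represent \eqref{SSGL} with independent $\mathrm{Bernoulli}(\theta)$ slab indicators. Since $c'$ is large, $\lambda_0\ge G^2\Gamma$. A gamma variable with shape $k$ and rate $\lambda$ exceeds $u$ with probability at most $2^ke^{-\lambda u/2}$. As $p=O(G\log G)$, given the indicators and for large $n$,
\begin{equation}\label{spike}
\Pi\Big(\sum_{g\text{ in the spike}}\|\bb_g\|_2>1/\Gamma\Big)\le2^pe^{-G^2/2}\le e^{-G^2/4}.
\end{equation}

\emph{Step 1 (evidence lower bound).} Let $h=1/(s_0\Gamma)$. The slab gives the ball of radius $h$ around $\bb_{0g}$ mass at least $e^{-\lambda_1\|\bb_{0g}\|_2-1}(\lambda_1h)^{m_g}/m_g!$. Requiring the slab set to equal $S_0$ and using \eqref{spike}, we obtain
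\[
\Pi(\|\bb-\bb_0\|_{2,1}\le2/\Gamma)\ge\tfrac12\theta^{s_0}(1-\theta)^Ge^{-\lambda_1\|\bb_0\|_{2,1}-s_0}\Big(\frac{\lambda_1h}{m_{\max}}\Big)^{s_0m_{\max}}\ge e^{-O(K)}.
\]
By Lemma \ref{L:grad}(b), there is a constant $C_2$ such that, with probability tending to one,
\begin{equation}\label{evidence}
\int e^{\ell_n(\bb)-\ell_n(\bb_0)}d\Pi(\bb)\ge e^{-C_2K}.
\end{equation}

\emph{Step 2 (concentration on $\mathcal L(M)$).} Let $M_1=C_2+1$. For large $n$ we have $G\theta\le1/G$, so the prior probability of more than $M_1s_0$ slab groups is at most $e^{-M_1K}$. For a large constant $M\ge M_1$, the gamma tail bound, \eqref{spike} and $K\le G\log G$ give
\[
\Pi(\mathcal S(M)^c)\le e^{-M_1K}+2^{M_1s_0m_{\max}}e^{-\lambda_1MnK/2}+e^{-G^2/4}\le3e^{-M_1K}.
\]
By Fubini's theorem, this also bounds $\E_0\int_{\mathcal S(M)^c}e^{\ell_n(\bb)-\ell_n(\bb_0)}d\Pi(\bb)$. Together with \eqref{evidence}, it gives $\E_0\Pi(\mathcal S(M)^c\mid\bY)\le3e^{-K}+o(1)$. On the event \eqref{evidence}, the set $\{\ell_n(\bb)<\ell_n(\bb_0)-MK\}$ has posterior mass at most $e^{(C_2-M)K}\le e^{-K}$. Since $K\to\infty$, the theorem follows. \qed

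\end{document}
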